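# Dantzig's Rule Is Strongly Polynomial for the Relaxed Constrained Shortest Link-Disjoint Paths Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CSDP(k) problem asks for $k$ link-disjoint $s$-$t$ paths of least total cost whose total delay respects a given bound. Xiao, Thulasiraman and Xue solve its linear programming relaxation by a primal simplex method with strongly feasible bases, and prove a pseudo-polynomial running time. We prove that this method is strongly polynomial when the entering link is chosen by Dantzig's rule. On a directed network with $n$ nodes and $m$ links, and for every $k$, it makes $O(n^3m^8\log^7 m)$ pivots, including the degenerate ones. If the integer data are at most $Z$, the number is also $O(n^3m\log^5(mZ))$. The main step is not specific to networks. If a polytope $\{x:Hx=b,\ 0\le x\le u\}$ with integral $u$ and integral vertices is cut by one arbitrary inequality, the number of nondegenerate pivots under the same entering rule is polynomial in $\sum_e u_e$. Our results concern the relaxation and leave the approximation guarantee for the integer problem unchanged.**

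***Index Terms*—Link-disjoint paths, QoS routing, side constraints, network simplex method, Dantzig's rule, strongly polynomial algorithms.**

## I. Introduction

This paper is about the number of pivots that the simplex method needs on a flow problem with one side constraint. Consider a directed network in which each link has a positive integer cost and a positive integer delay. In the CSDP(k) problem one seeks $k$ link-disjoint $s$-$t$ paths of minimum total cost, subject to a bound $\Delta$ on their total delay. The problem is NP-hard. Approximation algorithms are given in [2] and [3], and an approximation scheme for each fixed $k$ appears in [4].

Xiao, Thulasiraman and Xue [1] approach the problem through its linear programming relaxation, RELAX-CSDP(k). They specialize the primal simplex method to it and extract paths from the final basis. Their Theorem 6 states that the method does not cycle and runs in pseudo-polynomial time, provided that its bases remain strongly feasible. Holzhauser, Krumke and Thielen [5] later gave a simplex method for the more general budget-constrained minimum cost flow problem. Their bounds, including the one for Dantzig's rule, are also pseudo-polynomial. The relaxation can be solved in strongly polynomial time by other methods (see [6]), but we know of no earlier polynomial bound for a primal simplex method on it.

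Much more is known when there is no side constraint. Orlin analyzed Dantzig's rule on networks with small capacities [7], and later found a polynomial primal simplex method for all minimum cost flow problems [8]. Pivot rules for 0/1 polytopes are studied in [9]. Kitahara and Mizuno [10], extending work of Ye [11], bound the number of nondegenerate Dantzig pivots by a quantity that grows with the ratio of the largest to the smallest positive basic variable. The delay constraint destroys integrality, and this ratio can then be as large as the delays.

We show that the method of [1], with Dantzig's rule, is nevertheless strongly polynomial. A pivot that moves the entering flow by a constant amount reduces the optimality gap geometrically, as in [7] and [10]. The new part of the analysis deals with the other pivots. Each of them ends near an integral flow, which we call its anchor. Only polynomially many of these pivots can share an anchor. Moreover, when two consecutive ones have different anchors, the distance between the anchor's delay and $\Delta$ more than triples.

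Two further ideas are borrowed. Post and Ye [12] group variables by magnitude in their analysis of the simplex method on deterministic Markov decision processes. Our bounds are made independent of the data by a lemma of Goemans, used by Radzik [13] for Newton's method.

The paper is arranged in the following way. Section II states the linear program and the pivot rule. Section III describes the basic solutions, and Section IV gives two counting lemmas. Nondegenerate pivots are counted in Section V and degenerate pivots in Section VI. Section VII applies the results to RELAX-CSDP(k), and Section VIII gives a summary.

## II. Formulation and Pivot Rule

Let $H$ be a matrix of full row rank with $m$ columns, and let $u$ be a vector of positive integers. Put
$$P=\{x\in\mathbb R^m: Hx=b,\ 0\le x\le u\}.$$
We call the vertices of $P$ its *corners*, and we assume that **every corner is integral**. Let $K=\sum_e u_e$, so that $K\ge m$. Let $J$, with $1\le J\le K$, be an upper bound on the $\ell_1$-distance between adjacent corners.

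For real vectors $c,d$ and a real number $\Delta$, we consider the following program, which we assume to be feasible:
$$\text{Minimize } c\cdot x\quad\text{subject to } x\in P,\quad d\cdot x+w=\Delta,\quad w\ge0. \tag{1}$$
Its optimal value is denoted by $z^*$. We refer to the coordinates of $x$ as links, to $d\cdot x$ as the delay and to $w$ as the slack.

RELAX-CSDP(k) is the case in which $H$ is the incidence matrix of the network with one row removed, $u=\mathbf 1$, and $b$ prescribes $k$ units of flow from $s$ to $t$.

We use the simplex method for bounded variables [14]. A basis includes the choice of bound for each nonbasic link. Let $N$ be the set of nonbasic links. A basis determines potentials $\pi$ and a multiplier $\gamma$. The reduced cost of link $e$ is
$$r_e=c_e+\gamma d_e-\pi\cdot H_e,$$
and the reduced cost of $w$ is $\gamma$. Basic variables have reduced cost zero, so $\gamma w=0$.

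A link $e\in N$ is *eligible* if $x_e=0$ and $r_e<0$, or if $x_e=u_e$ and $r_e>0$. Let $\delta$ be the largest value of $|r_e|$ over the eligible links, with $\delta=0$ if there are none.

**Rule D:** If $\gamma<0$, the slack enters. Otherwise an eligible link with $|r_e|=\delta$ enters. If there is no such link, the basis is optimal.

The priority given to the slack is rule P1 of [1]. The choice among eligible links is left open there, and Rule D makes it by Dantzig's rule.

The *step* $\theta$ of a pivot is the absolute change in the entering variable. The pivot is *degenerate* if $\theta=0$. A nondegenerate pivot strictly lowers the cost. When a link enters, the cost falls by exactly $\delta\theta$.

*Lemma 1:* Let $x$ be the solution of a feasible basis with $\gamma\ge0$. For every feasible solution $(x',w')$ of (1),
$$c\cdot x-c\cdot x'\le\delta\sum_{e\in N}|x'_e-x_e|. \tag{2}$$

*Proof:* Both solutions satisfy the equality constraints, so
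$$c\cdot x'-c\cdot x=\sum_{e\in N}r_e(x'_e-x_e)+\gamma(w'-w).$$
The last term equals $\gamma w'\ge0$. A link that is not eligible contributes a nonnegative term. An eligible link contributes at least $-\delta|x'_e-x_e|$. ■

Inequality (2) is the starting point of [10]. It does not require the corners to be integral.

## III. Properties of Basic Solutions

The *face* of a feasible basis with solution $x$ is
$$F=\{x'\in P: x'_e=x_e\text{ for all }e\in N\}.$$
It is a face of $P$, because each nonbasic link is at one of its bounds.

*Lemma 2:* If $w$ is basic, then $F=\{x\}$. If $w$ is nonbasic, then $F$ is a corner or an edge of $P$, and in the latter case the delay is not constant on $F$.

*Proof:* Let $H_B$ and $d_B$ be the restrictions of $H$ and $d$ to the basic links. Two points of $F$ differ by a vector in the kernel of $H_B$. If $w$ is basic, then $H_B$ is nonsingular. Otherwise $H_B$ becomes nonsingular when the row $d_B$ is appended. Its kernel is then a line on which $d_B$ does not vanish identically. ■

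Suppose that a basic solution $x$ is not a corner. By Lemma 2 it has delay $\Delta$ and lies in the relative interior of an edge of $P$. This edge is the face of every basis that represents $x$. We name its ends $A$ and $R$ so that
$$x=A+\rho(R-A),\qquad 0<\rho\le\tfrac12, \tag{3}$$
breaking a tie arbitrarily.

*Definition 1:* The corner $A$ in (3) is the *anchor* of $x$, and $\rho$ is the *offset* of $x$. A corner is its own anchor and has offset zero. The *margin* of a corner $A$ is $a(A)=|d\cdot A-\Delta|$.

Since $d\cdot x=\Delta$ in (3), we have
$$a(A)=\rho\,|d\cdot(R-A)|>0,\qquad a(R)=(1-\rho)\,|d\cdot(R-A)|. \tag{4}$$

*Definition 2:* A nondegenerate pivot is *long* if a link enters with step at least $1/4$. Every other nondegenerate pivot is *short*.

*Lemma 3:* Suppose that a short pivot leads from a basis with solution $x$ and face $F$ to the solution $x'$.

(a) If the slack enters, then $x'$ is a corner in $F$ and has positive slack.

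(b) If a link enters with step $\theta$, then $x'$ is not a corner, its offset is at most $\theta<1/4$, and its anchor lies in $F$.

*Proof:* (a) No nonbasic link changes, so $x'\in F$. The slack becomes positive and hence basic. By Lemma 2, $x'$ is a corner.

(b) Let $e$ be the entering link. The value $x'_e$ is at distance $\theta\in(0,1/4)$ from the bound $x_e$, so $x'$ is not a corner. Consider the two ends of the edge that contains $x'$. Their $e$-th coordinates are at nonnegative integer distances from this bound, and $\theta$ is a convex combination of the two distances. One distance is therefore zero and the other is at least one.

Let $A'$ be the end at distance zero, and write $x'=A'+\rho'(R'-A')$. Then
$$\theta=\rho'\,|R'_e-x_e|\ge\rho'.$$
Thus $\rho'<1/4$, and $A'$ is the anchor of $x'$.

For each other link $f\in N$, the value $x'_f=x_f$ is a bound. Both ends of the edge must take this value. Hence $A'$ agrees with $x$ on all of $N$, that is, $A'\in F$. ■

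*Lemma 4:* Suppose that two short pivots are separated only by degenerate pivots, and that they end at solutions with anchors $A$ and $A'$, in this order. Then either $A'=A$ or $a(A')>3a(A)>0$.

*Proof:* Let $x$ be the solution between the two pivots. Let $F$ be the face of the basis from which the second pivot is made. By Lemma 3, $A'\in F$.

If the slack entered in the first pivot, it is positive at $x$ and so is still basic. Then $F=\{x\}$ and $A'=A$.

Otherwise $x$ has the form (3) with $\rho<1/4$, and $F$ is the edge with ends $A$ and $R$. If $A'\ne A$, then $A'=R$, and (4) gives $a(A')/a(A)=(1-\rho)/\rho>3$. ■

## IV. Two Counting Lemmas

The *scale* of a positive number $g$ is $\lfloor\log_2 g\rfloor$. If the scales of a fixed number of factors are known, their product or quotient has $O(1)$ possible scales. The next lemma is a form of the lemma of Goemans reported in [13]. We include a proof.

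*Lemma 5:* Let $\alpha\in\mathbb R^p$ and let $M$ be a positive integer. As $v$ ranges over the integer vectors with $\|v\|_\infty\le M$, the nonzero numbers $|\alpha\cdot v|$ have $O(p\log(2pM))$ different scales.

*Proof:* List the scales in decreasing order, keep every second one, and choose a vector for each scale kept. This gives $v_1,\dots,v_T$ with
$$0<|\alpha\cdot v_{i+1}|<\tfrac12|\alpha\cdot v_i|.$$
Each $|\alpha\cdot v_i|$ exceeds the sum of all the later ones. Hence no nonempty signed sum of distinct $v_i$ vanishes, and the $2^T$ subset sums of these vectors are distinct.

The subset sums are integer vectors with entries between $-TM$ and $TM$. Therefore $2^T\le(2TM+1)^p$, which gives $T=O(p\log(2pM))$. ■

*Lemma 6:* Let $\tau\ge1$. If positive numbers $g_1,\dots,g_T$ have at most $S$ scales and satisfy $g_{i+1}\le(1-1/\tau)g_i$, then $T\le\lceil\tau\rceil S$.

*Proof:* In $\lceil\tau\rceil$ steps the sequence falls by a factor greater than two. So at most $\lceil\tau\rceil$ terms have the same scale. ■

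Apply Lemma 5 with $p=m+1$ and $M=K$. We obtain a number
$$\Lambda=O(m\log(2K))$$
with two properties. The nonzero absolute values of any one affine function at the corners have at most $\Lambda$ scales. The same is true of any one linear function at the differences of two corners.

When $c$, $d$ and $\Delta$ are integral, let $Z\ge2$ bound their absolute values and put $L=\log_2(KZ)$.

## V. The Number of Nondegenerate Pivots

Throughout this section we fix a sequence of pivots made under Rule D from a feasible basis of (1). Ties in the ratio test may be broken in any way.

### A. Short Pivots With a Common Anchor

*Lemma 7:* For each corner $A$, the number of short pivots that end at a solution with anchor $A$ is $O(J\Lambda^2)$.

*Proof:* Since the cost strictly decreases, at most one of these pivots ends at $A$ itself. By Lemma 3, in each of the others a link enters, and the new solution has the form $A+\rho(R-A)$ with $\rho>0$. By (4),
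$$\rho=\frac{a(A)}{|d\cdot(R-A)|}.$$
Group these pivots by the scale of $|d\cdot(R-A)|$. There are at most $\Lambda$ groups, and the offsets within a group differ by a factor less than two. It suffices to show that each group has $O(J\Lambda)$ members.

Number the pivots of one group $1,\dots,T$ in order of occurrence. Let pivot $i$ lead from $p^i$ to
$$q^i=A+\rho_i(R_i-A),$$
with step $\theta_i$ and with $\delta=\delta_i$.

By Lemma 3(b), $\rho_i\le\theta_i$. By the same lemma, $p^i$ agrees with $A$ on the links that are nonbasic just before pivot $i$. A link enters in this pivot, so $\gamma\ge0$, and we may apply Lemma 1 with $x'=q^T$:
$$
\begin{aligned}
c\cdot p^i-c\cdot q^T&\le\delta_i\|q^T-A\|_1\le\delta_i\rho_TJ\\
&\le2J\delta_i\theta_i=2J\,(c\cdot p^i-c\cdot q^i).
\end{aligned} \tag{5}
$$

Put $g_i=c\cdot q^i-c\cdot q^T$, which is positive for $i<T$. For $i\ge2$ we have $c\cdot p^i\le c\cdot q^{i-1}$, so (5) gives
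$$g_i\le\Big(1-\frac1{2J}\Big)(c\cdot p^i-c\cdot q^T)\le\Big(1-\frac1{2J}\Big)g_{i-1}. \tag{6}$$

We next count the scales of the $g_i$. Define
$$c'=c-\frac{c\cdot(R_T-A)}{d\cdot(R_T-A)}\,d .$$
Every $q^i$ has delay $\Delta$, and $c'\cdot(R_T-A)=0$. Therefore
$$g_i=c'\cdot(q^i-q^T)=\rho_i\;c'\cdot(R_i-A).$$
For $i<T$, the first factor has at most two scales and the second has at most $\Lambda$. Thus $g_1,\dots,g_{T-1}$ have $O(\Lambda)$ scales. By (6) and Lemma 6, $T=O(J\Lambda)$. ■

### B. Long Pivots

*Lemma 8:* The number of long pivots is $O(K\Lambda^3)$.

*Proof:* Let $g(x)=c\cdot x-z^*$. Just before a long pivot, Lemma 1 with an optimal $x'$ gives $g(x)\le\delta K$. The pivot lowers the cost by at least $\delta/4$, so it multiplies $g$ by at most $1-1/(4K)$. No pivot increases $g$. By Lemma 6, it suffices to show that the positive values of $g$ at basic solutions have $O(\Lambda^3)$ scales.

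At corners there are at most $\Lambda$ scales, because $g$ is affine.

By linear programming duality there is a multiplier $\gamma^*\ge0$ for which the affine function
$$\omega(x)=c\cdot x+\gamma^*(d\cdot x-\Delta)-z^*$$
is nonnegative on $P$. A basic solution of the form (3) has delay $\Delta$, and hence
$$g(x)=\omega(x)=(1-\rho)\,\omega(A)+\rho\,\omega(R).$$
Both terms are nonnegative, and $1-\rho\ge1/2$. By (4), $g(x)$ is therefore within a factor of two of
$$\max\Big\{\omega(A),\ \frac{a(A)\,\omega(R)}{|d\cdot(R-A)|}\Big\}.$$
The positive values of the first entry have at most $\Lambda$ scales. The second entry is formed from three factors, each with at most $\Lambda$ scales. This gives $O(\Lambda^3)$ scales in all. ■

### C. The Combined Bound

*Theorem 1:* Suppose that $u$ and the corners of $P$ are integral. For arbitrary real $c$, $d$ and $\Delta$, and from any feasible basis of (1), Rule D makes
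$$O(JK\Lambda^6)=O\big(JKm^6\log^6(2K)\big)$$
nondegenerate pivots. If $c$, $d$ and $\Delta$ are integral, their number is also $O(JKL^4)$.

*Proof:* Ignore the degenerate pivots. By Lemma 8, the long pivots divide the short ones into $O(K\Lambda^3)$ blocks. Within a block, Lemma 4 shows that each change of anchor raises the scale of the margin. A block therefore has at most $\Lambda$ anchors, and by Lemma 7 it has $O(J\Lambda^3)$ pivots. This proves the first bound.

Now let the data be integral. The positive margins and the positive numbers $|d\cdot(R-A)|$ are integers not exceeding $(K+1)Z$. By (3) and (4), the cost of a basic solution is a fraction with denominator at most $KZ$. A positive difference of two such costs thus lies between $(KZ)^{-2}$ and $KZ$. Each of these three families has $O(L)$ scales.

The same proofs now give $O(KL)$ long pivots, $O(L)$ anchors per block and $O(JL^2)$ short pivots per anchor. Their product is the second bound. ■

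Theorem 1 uses no network structure. It applies, for example, whenever $H$ is totally unimodular and $b$ is integral.

## VI. The Number of Degenerate Pivots

In this section $H$ is the incidence matrix of a connected network with $n\ge2$ nodes and no loops, with the row of a root node removed. The vector $b$ is integral, and $u_e\le U$ for every link. The corners are then integral and $K\le mU$. Adjacent corners differ by a flow around one cycle, so we may take $J\le nU$.

We also assume the following condition. Section VII shows how it is enforced for RELAX-CSDP(k).

**(G)** No corner has delay exactly $\Delta$.

### A. Strongly Feasible Bases

If $w$ is basic, the basic links form a spanning tree. The solution is a corner, so $w>0$ by (G).

If $w$ is nonbasic, the basic links form a connected spanning subgraph with exactly one cycle $W$. By (G), the solution lies in the relative interior of the edge $F$. The direction of this edge is the signed incidence vector $\chi$ of $W$. Every link of $W$ is therefore strictly between its bounds. Summing the reduced costs around $W$ gives
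$$(c+\gamma d)\cdot\chi=0,\qquad d\cdot\chi\ne0. \tag{7}$$

A basic link that lies on no cycle of basic links will be called a *bridge*. By the preceding remarks, bridges are the only basic variables that can be at a bound.

Following Cunningham [15] and [1], a feasible basis is *strongly feasible* if every bridge with $x_e=0$ points away from the root and every bridge with $x_e=u_e$ points toward it.

We use the standard description of this condition by a perturbation [7]. Give every node other than the root an additional demand $\eta>0$, to be supplied by the root. The solution of a given basis becomes $x+\eta\xi$, where $\xi$ vanishes on the nonbasic links. If a bridge $e$ separates $n_e$ nodes from the root, flow conservation gives
$$\xi_e=\pm n_e,\qquad 1\le n_e\le n-1, \tag{8}$$
with the plus sign exactly when $e$ points away from the root.

There are finitely many bases, so the following holds for all sufficiently small $\eta$. The feasible bases of the perturbed program are exactly the strongly feasible bases of (1), and none of them has a basic variable at a bound in the perturbed program.

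The perturbed ratio test therefore has a unique outcome. It defines a valid pivot of (1) that preserves strong feasibility, and **we choose the leaving variable in this way**. No value of $\eta$ is needed: ratios are compared by their constant terms, and then by their coefficients of $\eta$. The reduced costs do not depend on $\eta$.

### B. Consecutive Degenerate Pivots

The argument below adapts Orlin's analysis for ordinary networks [7]. What makes it work here is that $\gamma$ does not change during degenerate pivots, as was observed in [1].

*Lemma 9:* Under Rule D with strongly feasible bases, the number of consecutive degenerate pivots is $O(n^2m\log(2m))$. For integral data it is also $O(n^2L)$.

*Proof:* Let $B_1,\dots,B_{T+1}$ be consecutive bases with the same solution $x$. Let $x+\eta\xi^i$ be the perturbed solution of $B_i$, and put $\Psi_i=c\cdot\xi^i$.

If $w>0$, the slack is basic in every $B_i$ and $\gamma=0$. If $w=0$, the slack is nonbasic in every $B_i$ by (G). The links of $W$ are then strictly between their bounds and remain basic, so $W$ is the cycle of every $B_i$. By (7), $\gamma$ is constant. In both cases only links enter, and so $\gamma\ge0$ if $T\ge1$.

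Consider the link that enters in pivot $i$, and let $\delta_i$ be the value of $\delta$ in $B_i$. The link becomes basic, since moving it to its other bound would change $x$. It is at a bound in $x$, so it is a bridge of $B_{i+1}$. By (8), the perturbed step is at least $\eta$. Hence
$$\Psi_i-\Psi_{i+1}\ge\delta_i>0. \tag{9}$$

Now apply Lemma 1 to the perturbed program, with the basis $B_i$ and with $x'=x+\eta\xi^{T+1}$. A link that is nonbasic in $B_i$ does not lie on $W$. In $B_{T+1}$ it is either nonbasic or one of at most $n-1$ bridges. By (8),
$$\Psi_i-\Psi_{T+1}\le n^2\delta_i. \tag{10}$$
By (9) and (10), the numbers $g_i=\Psi_i-\Psi_{T+1}$ are positive for $i\le T$ and satisfy $g_{i+1}\le(1-1/n^2)g_i$.

Put $c'=c+\gamma d$. We claim that $\Psi_i=c'\cdot v^i$ for an integer vector $v^i$ with $\|v^i\|_\infty\le n$.

If $w$ is basic, then $c'=c$, and we take $v^i=\xi^i$.

Otherwise $d\cdot\xi^i=0$, so $\Psi_i=c'\cdot\xi^i$. Subtract from $\xi^i$ a multiple of $\chi$ that makes one coordinate on $W$ vanish, and call the result $v^i$. By (7), $c'\cdot v^i=c'\cdot\xi^i$. The vector $v^i$ is supported on a spanning tree and sends one unit from the root to every other node. This proves the claim.

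It follows that $g_i=c'\cdot(v^i-v^{T+1})$. Since $n\le m+1$, Lemma 5 shows that the $g_i$ have $O(m\log(2m))$ scales. Lemma 6 gives the first bound.

For integral data, either $\gamma=0$ or (7) expresses $\gamma$ as a fraction whose numerator and denominator are at most $nZ$ in absolute value. Thus
$$\frac1{nZ}\le g_i\le2nm(Z+nZ^2)\qquad(i\le T),$$
and there are $O(L)$ scales. This gives the second bound. ■

*Theorem 2:* Consider a connected network with integral supplies and positive integral capacities at most $U$, together with one side constraint satisfying (G). Start from any strongly feasible basis, and use Rule D with the leaving rule of Section VI-A. An optimal basis is reached after
$$O\big(n^3m^8U^2\log^7(2mU)\big)$$
pivots. If $c$, $d$ and $\Delta$ are integral, the number of pivots is also $O\big(n^3mU^2\log^5(mUZ)\big)$.

*Proof:* Theorem 1, with $J\le nU$ and $K\le mU$, bounds the number of nondegenerate pivots. Lemma 9 bounds each run of degenerate pivots before, between or after them. Multiplying the bounds gives the result. ■

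## VII. Initialization and Complexity for RELAX-CSDP(k)

### A. Initialization

Delete all loops and all nodes that cannot be reached from $s$. Apply the transformation of [1], which replaces $d$ by $2d$ and $\Delta$ by $2\Delta+1$. Every corner now has even delay while the bound is odd, so (G) holds.

Compute $k$ link-disjoint paths of minimum total delay [16]. If they do not exist or violate the bound, the relaxation is infeasible, because the minimum delay over $P$ is attained at a corner. Otherwise let $x$ be their flow, and take $t$ as the root.

Every node can be reached from $t$ in the residual network of $x$. The nodes on the $k$ paths are reached by following these paths backward. For any other node $v$, take a directed path from $s$ to $v$. Its portion after the last node on the $k$ paths carries no flow, and so it is a residual path.

Choose a spanning tree of the residual network directed away from $t$. In the original network, its links with flow 0 point away from $t$ and its links with flow 1 point toward $t$. Together with the slack, they form a strongly feasible basis.

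### B. Complexity

*Theorem 3:* For every directed network with positive integer costs and delays, and for every $k$, the simplex method with Rule D and strongly feasible bases solves RELAX-CSDP(k) in strongly polynomial time. On the transformed problem it makes
$$O\big(\min\{\,n^3m^8\log^7m,\ \ n^3m\log^5(mZ)\,\}\big)$$
pivots, where $m\ge2$ and $Z\ge2$ bounds the costs, the delays and the integer $\Delta$. Each pivot takes $O(m)$ arithmetic operations and comparisons.

*Proof:* The number of pivots follows from Theorem 2 with $U=1$.

In a pivot, $\gamma$ is zero or is obtained from (7). The potentials are found by traversing a spanning tree of basic links, and pricing takes $O(m)$ operations. The pivot direction and the vector $\xi$ are each found by routing flow in this tree. The delay equation is then restored by changing the slack or by adding a multiple of $\chi$. The ratio test takes $O(n)$ operations. All these numbers are computed from the input and the current basis by formulas of bounded degree, so they have polynomial encoding length. The initialization is strongly polynomial as well.

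It remains to check that the final basis is optimal for the original bound. Lowering the transformed bound from $2\Delta+1$ to $2\Delta$ leaves the reduced costs unchanged, so only feasibility is in question.

If the slack is basic, the solution is a corner. Its transformed delay is even, and hence at most $2\Delta$.

Otherwise the ends of the edge $F$ have transformed delays at most $2\Delta$ and at least $2\Delta+2$. The edge then contains a point of transformed delay $2\Delta$. This point is the solution of the same basis under the lowered bound. ■

The final face $F$ supplies the integral flows from which Theorem 4 of [1] extracts its sets of paths. Those sets, with the guarantees proved there, are thus obtained after a strongly polynomial number of pivots.

Exact pricing is not essential. Suppose that the entering link is only required to be eligible with $|r_e|\ge\delta/\kappa$, for some $\kappa\ge1$. The cost then falls by at least $\delta\theta/\kappa$, so the parameter $\tau$ in each use of Lemma 6 grows by a factor $\kappa$. The bounds of Theorem 1 grow by $\kappa^2$, and those of Theorems 2 and 3 by $\kappa^3$.

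## VIII. Summary

We have shown that Dantzig's rule turns the pseudo-polynomial simplex method of [1] into a strongly polynomial one, for every directed network and every $k$. The bound on nondegenerate pivots holds for any polytope $\{x:Hx=b,\ 0\le x\le u\}$ with integral $u$ and integral vertices, cut by one inequality. It is polynomial in $\sum_eu_e$ and does not depend on the objective or on the added inequality.

The exponents are large, and we do not claim to be faster than the known methods that do not use simplex pivots. We have not run simulations.

Three questions remain. The first is the true order of the number of pivots. The second concerns several side constraints, where the face of a basis need not be an edge and Lemma 4 no longer applies. The third concerns large capacities. Dantzig's rule can take exponentially many pivots on networks with large flows even without a side constraint [17], so a bound polynomial in $\log U$ would call for a different rule.
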